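\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega_{\rm BB}(H)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{$R$-Linear Convergence of Barzilai--Borwein Methods
via a Contracting Quadratic Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, on a strictly convex quadratic with Hessian $H$ and
condition number $\kappa$, the Barzilai--Borwein iteration contracts an
explicit positive definite quadratic form in two consecutive gradients
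by the factor $1-1/(2\kappa)$. For the rule with fixed positive spectral
weight $W$, the form is $u^TMu-u^TMv+v^TMv$ with $M=WH^{-3}$. The
contraction follows from one polynomial identity. This proves the
state-uniform $R$-linear convergence theorem of Yang and Yuan for BB1,
BB2, and all fixed weights, without compactness, induction over
eigenvalues, or any earlier convergence result. The constants are
explicit and independent of the dimension, and the prefactor has the
optimal order $\kappa^{3/2}$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $H$ be symmetric positive definite, with extreme eigenvalues
$a\le b$ and condition number $\kappa=b/a$, and let $x_*$ solve
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n} f(x)=\frac12x^THx-c^Tx.
\end{equation}
The iterates of a gradient method and their gradients
$g_k=H(x_k-x_*)$ obey
\begin{equation}\label{eq:update}
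  x_{k+1}=x_k-\alpha_kg_k,
  \qquad
  g_{k+1}=(I-\alpha_kH)g_k.
\end{equation}
For this problem, the stepsizes of Barzilai and Borwein (BB)
\cite{BarzilaiBorwein1988} are
\begin{equation}\label{eq:BB-steps}
  \alpha_k^{\rm BB1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^THg_{k-1}},
  \qquad
  \alpha_k^{\rm BB2}=\frac{g_{k-1}^THg_{k-1}}{g_{k-1}^TH^2g_{k-1}}.
\end{equation}
Because they are computed from the previous gradient, a step can
increase both the objective and the gradient norm.

Convergence in every finite dimension is due to Raydan
\cite{Raydan1993}, and the $R$-linear rate to Dai and Liao
\cite{DaiLiao2002}. Both arguments climb the spectrum one eigenvalue at
a time. The shortest earlier self-contained proof that we know is that
of Li and Sun \cite{LiSun2021}, which gives the factor $1-1/\kappa$ for
BB1. It distinguishes a shrinking and a fluctuating mode for each
component, and runs an induction over iterations inside an induction
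over eigenvalues. Its bound on the prefactor is exponential in $n$.

Yang and Yuan have given three further analyses. In
\cite{YangYuanSharp2026} they obtain the sharp asymptotic factor
$(\kappa-1)/(\kappa+1)$ by ergodic methods. In
\cite{YangYuanLyapunov2026} they show that a weighted geometric mean of
the two extreme spectral components is a Lyapunov function. That
function does not control the gradient norm, so their convergence proof
also needs compactness and an induction over invariant faces. In
\cite{YangYuanCone2026} they prove an $R$-linear estimate that is
uniform over a cone of gradient pairs and covers every fixed positive
spectral weight. Its proof combines Raydan's theorem, a compactness
theorem for homogeneous maps, and a spectral conjugacy.

Here we prove that last result, \cite[Theorem~3.4]{YangYuanCone2026},
by a one-step calculation. We keep its formulation in terms of gradient
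pairs and exhibit an inner-product norm on pairs that shrinks at every
step. For BB2, the square of this norm is
\begin{equation}\label{eq:BB2-energy}
  \norm{x_{k+1}-x_*}^2+2\alpha_k\bigl(f(x_k)-f(x_*)\bigr).
\end{equation}
Energies that combine a squared distance with a stepsize-weighted
objective gap were used by Malitsky and Mishchenko
\cite{MalitskyMishchenko2020} for adaptive gradient descent, and by
Zhou, Ma, and Yang \cite{ZhouMaYang2024} for an adaptive modification of
BB. Those methods restrict the stepsize so that the energy decreases.
To our knowledge, the contraction proved below for the unmodified rules
is new.

Section~\ref{sec:form} defines the form and proves that it contracts.
Section~\ref{sec:rate} deduces the theorem and discusses its constants.

\section{A quadratic form on compatible gradient pairs}\label{sec:form}

\subsection{The invariant cone}

The definitions in this subsection are those of
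\cite{YangYuanCone2026}. A \emph{positive spectral weight} is a matrix
$W=\omega(H)$, where $\omega>0$ on the spectrum of $H$. Its spectral
condition number is denoted by $\kappa_2(W)$, and its stepsize is
\begin{equation}\label{eq:step}
  \alpha_W(u):=\frac{u^TWu}{u^TWHu},\qquad u\ne0.
\end{equation}
Taking $W=I$ gives BB1, and taking $W=H$ gives BB2. Since
$1/\alpha_W(u)$ is a weighted average of eigenvalues of $H$, we have
$\alpha_W(u)\in[b^{-1},a^{-1}]$. Therefore the cone of compatible pairs
\[
  \Om:=\bigl\{(u,(I-\beta H)u):\ u\in\R^n,\
  \beta\in[b^{-1},a^{-1}]\bigr\}
\]
is mapped into itself by the transition
\[
  T_W(u,v):=\bigl(v,(I-\alpha_W(u)H)v\bigr)\quad(u\ne0),
  \qquad T_W(0,0):=(0,0).
\]
Pairs are measured in the Euclidean norm
$\norm{(u,v)}_\times:=(\norm{u}^2+\norm{v}^2)^{1/2}$.

\subsection{One-step contraction}

The matrix $M:=WH^{-3}$ is symmetric positive definite. Define
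\begin{equation}\label{eq:V}
  V(u,v):=u^TMu-u^TMv+v^TMv.
\end{equation}

\begin{proposition}\label{prop:contraction}
For every positive spectral weight $W$ and every $(u,v)\in\Om$,
\[
  V\bigl(T_W(u,v)\bigr)\le\Bigl(1-\frac1{2\kappa}\Bigr)V(u,v).
\]
\end{proposition}

\begin{proof}
If $u=0$, both sides vanish. Otherwise let $\alpha=\alpha_W(u)$, and
write $v=(I-\beta H)u$ with $\beta\in[b^{-1},a^{-1}]$. Let $u_i$ be the
coordinates of $u$ in an orthonormal eigenbasis of $H$, with
eigenvalues $\lambda_i$, and put
\[
  s_i=\beta\lambda_i,\qquad
  t_i=\alpha\lambda_i,\qquad
  m_i=\omega(\lambda_i)\lambda_i^{-3}u_i^2.
\]
Then
\[
  V(u,v)=\sum_i m_i(1-s_i+s_i^2),
  \qquad
  V\bigl(T_W(u,v)\bigr)=\sum_i m_i(1-s_i)^2(1-t_i+t_i^2).
\]
For all $s,t\ge0$,
\begin{equation}\label{eq:identity}
\begin{aligned}
  &(1-s+s^2)-(1-s)^2(1-t+t^2)\\
  &\qquad=s+(1-s)^2\,t(1-t)\\
  &\qquad=s\bigl[t^2+(1-t)^2\bigr]+t(1+t)(1-t)^2+(s^2+t^2)\,t(1-t)\\
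  &\qquad\ge\frac s2+(s^2+t^2)\,t(1-t).
\end{aligned}
\end{equation}
Apply this at $(s_i,t_i)$, multiply by $m_i$, and sum. The last term
contributes nothing, by the definition \eqref{eq:step} of $\alpha$:
\begin{equation}\label{eq:cancellation}
  \sum_i m_i(s_i^2+t_i^2)\,t_i(1-t_i)
  =(\beta^2+\alpha^2)\,\alpha\,\bigl(u^TWu-\alpha\,u^TWHu\bigr)=0.
\end{equation}
Moreover, $\kappa^{-1}\le s_i\le\kappa$ gives
$1-s_i+s_i^2\le\max\{1,s_i^2\}\le\kappa s_i$. Hence
\[
  V(u,v)-V\bigl(T_W(u,v)\bigr)
  \ge\frac12\sum_i m_is_i
  \ge\frac1{2\kappa}V(u,v).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:form}
Equation \eqref{eq:cancellation} explains the choice of $M$. The factor
$(s_i^2+t_i^2)t_i$ is a constant multiple of $\lambda_i^3$, so the power
$H^{-3}$ reduces the sum to the equation that defines the stepsize.
For BB2 one has $M=H^{-2}$. With $e_k=x_k-x_*$, the value
$V(g_k,g_{k+1})=\norm{e_{k+1}}^2+e_k^T(e_k-e_{k+1})$ is then
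\eqref{eq:BB2-energy}.
\end{remark}

\section{Uniform \texorpdfstring{$R$}{R}-linear convergence}
\label{sec:rate}

\subsection{Estimates for states and iterates}

The following is \cite[Theorem~3.4]{YangYuanCone2026}, with explicit
values for the two constants whose existence is asserted there.

\begin{theorem}\label{thm:rate}
Let
\[
  C_H:=\sqrt3\,\kappa^{3/2},
  \qquad
  \rho_H:=\Bigl(1-\frac1{2\kappa}\Bigr)^{1/2}\in(0,1).
\]
Then, for every positive spectral weight $W$,
\begin{equation}\label{eq:rate}
  \norm{T_W^k(u,v)}_\times
  \le C_H\sqrt{\kappa_2(W)}\,\rho_H^k\norm{(u,v)}_\times,
  \qquad (u,v)\in\Om,\quad k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Since $2|u^TMv|\le u^TMu+v^TMv$, every pair $z$ satisfies
\[
  \tfrac12\lambda_{\min}(M)\norm{z}_\times^2
  \le V(z)\le
  \tfrac32\lambda_{\max}(M)\norm{z}_\times^2.
\]
For $z\in\Om$, Proposition~\ref{prop:contraction} gives
$V(T_W^kz)\le\rho_H^{2k}V(z)$. Thus
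$\norm{T_W^kz}_\times^2\le3\kappa_2(M)\rho_H^{2k}\norm{z}_\times^2$,
and $\kappa_2(M)\le\kappa^3\kappa_2(W)$.
\end{proof}

As in \cite[Corollary~3.5]{YangYuanCone2026}, the estimate applies to
the algorithm whatever its first step.

\begin{corollary}\label{cor:iterates}
Run \eqref{eq:update} with any $\alpha_0>0$ and with
$\alpha_k=\alpha_W(g_{k-1})$ for $k\ge1$, keeping the iterate fixed once
it equals $x_*$. Put $B:=C_H\sqrt{\kappa_2(W)}\,\norm{(g_1,g_2)}_\times$.
Then, for $k\ge1$,
\[
  \norm{(g_k,g_{k+1})}_\times\le B\rho_H^{k-1},
  \qquad
  \norm{x_k-x_*}\le\frac Ba\rho_H^{k-1},
  \qquad
  f(x_k)-f(x_*)\le\frac{B^2}{2a}\rho_H^{2(k-1)}.
\]
\end{corollary}

\begin{proof}
We may assume $g_0\ne0$. Then $\alpha_1\in[b^{-1},a^{-1}]$, so
$(g_1,g_2)\in\Om$, and Theorem~\ref{thm:rate} applies to
$(g_k,g_{k+1})=T_W^{k-1}(g_1,g_2)$. For the other two bounds, use
$x_k-x_*=H^{-1}g_k$ and $f(x_k)-f(x_*)=\frac12g_k^TH^{-1}g_k$.
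\end{proof}

\subsection{The prefactor and the growth radius}

The remarks below are not needed for the results above.

\begin{remark}\label{rem:prefactor}
The exponent $3/2$ in $C_H$ cannot be lowered, whichever $\rho_H<1$ is
used. For $\kappa>3$, take $H=\operatorname{diag}(1,3,\kappa)$, $W=I$,
$\alpha_0=1/2$, and
\[
  g_0=\bigl(1,\,1,\,\kappa^{-3/2}\bigr)^T,
  \qquad\text{so that}\qquad
  g_1=\bigl(\tfrac12,\,-\tfrac12,\,
      (1-\tfrac\kappa2)\kappa^{-3/2}\bigr)^T.
\]
This pair lies in $\Om$. As $\kappa\to\infty$, we have
$\norm{(g_0,g_1)}_\times^2\to5/2$, $\alpha_1\to1/2$, and
$\alpha_2\to2/5$. The last coordinate of $g_3$ is therefore
\[
  \kappa^{-3/2}(1-\alpha_0\kappa)(1-\alpha_1\kappa)(1-\alpha_2\kappa)
  \sim-\frac{\kappa^{3/2}}{10}.
\]
For these matrices, \eqref{eq:rate} with $k=2$ forces
$C_H\ge(1-o(1))\kappa^{3/2}/\sqrt{250}$.
\end{remark}

\begin{remark}\label{rem:radius}
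Let $A_k(W)$ be the supremum of $\norm{T_W^kz}_\times$ over unit vectors
$z\in\Om$. By homogeneity this sequence is submultiplicative, so the
growth radius $\lim_kA_k(W)^{1/k}$ exists, and Theorem~\ref{thm:rate}
bounds it by $\rho_H$. Yang and Yuan also show that it does not depend
on $W$ \cite[Proposition~3.2]{YangYuanCone2026}. We recall their
argument for completeness. Since $\alpha_W(u)=\alpha_I(W^{1/2}u)$, the
linear bijection $(u,v)\mapsto(W^{1/2}u,W^{1/2}v)$ of $\Om$ carries
$T_W$-orbits to $T_I$-orbits. Hence $A_k(W)$ and $A_k(I)$ agree up to a
factor $\sqrt{\kappa_2(W)}$, whose $k$th root tends to one.

Our factor $\rho_H$, about $1-1/(4\kappa)$, is not sharp. The factors in
\cite{LiSun2021,YangYuanSharp2026} are smaller, but they are not
accompanied there by a prefactor that is polynomial in $\kappa$
uniformly in $n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On compatible gradient pairs, every fixed weighted BB rule converges
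$Q$-linearly in the norm $\sqrt V$. The only properties of the stepsize
that enter are its range and the equation $u^TW(I-\alpha_W(u)H)u=0$.
The state-uniform $R$-linear estimate is the same fact expressed in the
Euclidean norm. With the explicit constants, BB1 and BB2 reduce the
norm of a compatible pair by a factor $\varepsilon\in(0,1)$ within
$\lceil4\kappa\ln(\sqrt3\,\kappa^2/\varepsilon)\rceil$ steps, in every
dimension.

The calculation never uses finiteness of the spectrum. If the sums are
replaced by integrals against the spectral measure of $u$, it proves
Theorem~\ref{thm:rate} with the same constants for a bounded,
self-adjoint, uniformly positive operator on a real Hilbert space and
any Borel weight that is bounded above and away from zero. $R$-linear
convergence of BB1 and BB2 in that setting was proved by other methods
in \cite{AzmiKunisch2020,YangYuanSharp2026}.

\begin{thebibliography}{99}
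\small

\bibitem{AzmiKunisch2020}
B.~Azmi and K.~Kunisch.
Analysis of the Barzilai--Borwein step-sizes for problems in Hilbert
spaces.
\emph{Journal of Optimization Theory and Applications}, 185:819--844,
2020.

\bibitem{BarzilaiBorwein1988}
J.~Barzilai and J.~M. Borwein.
Two-point step size gradient methods.
\emph{IMA Journal of Numerical Analysis}, 8(1):141--148, 1988.

\bibitem{DaiLiao2002}
Y.-H.~Dai and L.-Z.~Liao.
$R$-linear convergence of the Barzilai and Borwein gradient method.
\emph{IMA Journal of Numerical Analysis}, 22(1):1--10, 2002.

\bibitem{LiSun2021}
D.~Li and R.~Sun.
On a faster $R$-linear convergence rate of the Barzilai--Borwein method.
Preprint, arXiv:2101.00205, 2021.

\bibitem{MalitskyMishchenko2020}
Y.~Malitsky and K.~Mishchenko.
Adaptive gradient descent without descent.
In \emph{Proceedings of the 37th International Conference on Machine
Learning}, 2020. arXiv:1910.09529.

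\bibitem{Raydan1993}
M.~Raydan.
On the Barzilai and Borwein choice of steplength for the gradient method.
\emph{IMA Journal of Numerical Analysis}, 13(3):321--326, 1993.

\bibitem{YangYuanSharp2026}
S.~Yang and Y.-X.~Yuan.
The sharp worst-case asymptotic rate of the Barzilai--Borwein method in
$\mathbb R^d$ and Hilbert spaces.
Preprint, arXiv:2608.07839, 2026.

\bibitem{YangYuanLyapunov2026}
S.~Yang and Y.-X.~Yuan.
Lyapunov functions and $R$-linear convergence for quadratic
Barzilai--Borwein dynamics.
Preprint, arXiv:2609.12084, 2026.

\bibitem{YangYuanCone2026}
S.~Yang and Y.-X.~Yuan.
$R$-linear convergence of Barzilai--Borwein methods on strictly convex
quadratics via closed-cone homogeneous dynamics.
Preprint, arXiv:2609.12100, 2026.

\bibitem{ZhouMaYang2024}
D.~Zhou, S.~Ma, and J.~Yang.
AdaBB: Adaptive Barzilai--Borwein method for convex optimization.
Preprint, arXiv:2401.08024, 2024.

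\end{thebibliography}
\end{document}
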